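\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}{Claim}

\newcommand{\Up}{\mathsf{u}}
\newcommand{\Dn}{\mathsf{d}}
\newcommand{\Lt}{\mathsf{l}}
\newcommand{\Rt}{\mathsf{r}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\ind}{\mathbf{1}_C}
\newcommand{\rms}[1]{\lVert #1\rVert_{\mathrm{rms}}}
\DeclareMathOperator{\wid}{wid}
\DeclareMathOperator{\dep}{dep}

\title{Gathering Without a Map: Random Commands Collect a Swarm\\ of Particles in Every Polyomino in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A swarm of particles in a planar grid maze is controlled by a global force. Each command shifts every particle by one unit in the same direction, unless an obstacle is in its way, and particles that meet stay together. The known efficient strategies for gathering the swarm in one cell compute their commands from a map of the maze.

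We show that no map is needed. In every polyomino with $n$ cells, with or without holes, $\Oh(n^{19}\log n)$ independent uniformly random commands gather all particles with high probability. As a consequence, almost every command sequence of a suitable length in $\Oh(n^{20})$ is \emph{universal}: it gathers every swarm in every polyomino with at most $n$ cells, and then leads it through every cell. The results are for two dimensions, and the exponents are not optimized.
\end{abstract}

\section{Introduction}

Drug-carrying microparticles have no motors or sensors of their own. They can be steered through blood vessels by an external field, but the field pushes all of them in the same direction. Only the walls of the vessels can bring a dispersed swarm together.

Becker et al.~\cite{becker} study this task in polyominoes. They show that short gathering sequences exist and that finding a shortest one is NP-hard. Because locating individual particles is costly, they also consider \emph{oblivious} strategies, which ignore the initial positions. However, even these strategies depend on the exact shape of the workspace, from which they compute shortest paths or learn a policy. Such a map is hard to obtain for the small vessels of a patient. This leads to the following problem.

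\medskip
\noindent\textsc{\underline{Universal Gathering Problem}}

\smallskip
\noindent\textsc{Given:} An integer $n$.\\
\noindent\textsc{Task:} Find one command sequence that gathers every set of particles in every polyomino with at most $n$ cells.
\medskip

Concatenating gathering sequences for all these polyominoes gives a solution of length $2^{\Oh(n)}$. We are not aware of any earlier subexponential bound. We show that polynomial length suffices, and that choosing the commands uniformly at random achieves it.

Under random commands, a single particle performs a reversible random walk and reaches every cell quickly. A \emph{pair} of particles does not perform a reversible walk. The two particles move in lockstep through congruent parts of the maze, and a step in which only one of them is stopped cannot in general be undone by the opposite command. Walks on directed graphs can have exponential hitting times, so a cleverly built maze might keep two particles apart for exponentially long. We prove that no polyomino does.

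\subsection{Related work.}
Mahadev et al.~\cite{mahadev} gather all particles in a known polyomino with $\Oh(n^3)$ commands. Becker et al.~\cite{becker} obtain $\Oh(kD^2)$ for $k$ convex corners and diameter $D$, and $\Oh(kD)$ in the absence of holes. Fekete et al.~\cite{tiltautomata} study maximal moves instead of unit steps, and connect gathering to synchronizing automata. For unit steps this automaton is Eulerian, so a theorem of Kari~\cite{kari} gives gathering sequences of length $\Oh(n^2)$. All these sequences depend on the polyomino.

Gusev~\cite{gusev} shows that random inputs may need exponential time to synchronize an automaton, even if it has a synchronizing word of linear length. On a path, Ruttor, Reents, and Kinzel~\cite{ruttor} show that two walkers with common random directions meet after $\Theta(n^2)$ expected steps. For \emph{independent} reversible walks in continuous time, the coalescence time is at most a constant times the maximum hitting time~\cite{oliveira}, but this does not cover walks with common commands.

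The continuous analogue of our process is the synchronous coupling of reflected Brownian motions. There, the distance of two particles tends to zero in polygonal domains~\cite{bc}, and does so exponentially in sufficiently regular smooth domains with at most one hole~\cite{bcj}. These results describe the long-time limit in a fixed domain, rather than a time bound in terms of its size.

Aleliunas et al.~\cite{akllr} derive universal traversal sequences from random walks by a union bound, an argument that we reuse. Funke, Nusser, and Storandt~\cite{funke} bound the length of a sequence that solves all grid mazes of a given size. Such sequences make each particle visit the target at some time of its own, while gathering requires all particles to be in one place at the same time.

\subsection{Preliminaries.}
A \emph{polyomino} $P$ is a finite edge-connected set of cells of the square grid. Its $n\ge2$ cells are called \emph{pixels}, and all other cells are \emph{blocked}. An \emph{edge} is a pair of adjacent pixels. A \emph{row segment} is a maximal set of consecutive pixels in a row. A command $a\in\{\Up,\Dn,\Lt,\Rt\}$ (up, down, left, right) takes a particle from $p$ to the adjacent cell in direction $a$ if that cell is a pixel, and leaves it in $p$ otherwise. We write $pa$ for the result, and $pw$ for the result of a command sequence $w$, read from left to right. The sequence $w$ \emph{gathers} $P$ if $pw$ is the same for all $p\in P$.

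Let $\delta_p\in\mathbb R^P$ be the unit row vector of $p$. We identify a sequence $w$ with the matrix given by $\delta_pw=\delta_{pw}$. The empty sequence is the identity $I$. A \emph{short operator} is a linear combination of $\Oh(1)$ sequences of length $\Oh(1)$ with coefficients of size $\Oh(1)$. All implied constants in this paper are absolute.

We denote by $w_t$ the first $t$ terms of an infinite sequence of independent uniformly random commands. One particle then performs a random walk with the symmetric transition matrix $M=\frac14(\Up+\Dn+\Lt+\Rt)$. The expected commute time between two pixels is $4n$ times their effective resistance~\cite{commute}. Thus \emph{every expected hitting time is at most $4n^2$}. We set
\[
L=8n^2,\qquad \theta=1-\frac1L,\qquad G=(1-\theta)\sum_{t\ge0}\theta^tM^t .
\]
The matrix $G$ is stochastic and satisfies
\begin{equation}\label{eq:G}
G-I=\theta\,(M-I)\sum_{t\ge0}\theta^tM^t
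\qquad\text{and}\qquad
G(p,q)\ge\frac1{2n}\quad\text{for all }p,q\in P.
\end{equation}
The identity follows by telescoping. For the inequality, note that $G$ is symmetric, has positive eigenvalues, and fixes the constant vectors, so $G(q,q)\ge1/n$. If $\tau$ is the hitting time of $q$ from $p$, then $G(p,q)=\E[\theta^\tau]\,G(q,q)$ and $\E[\theta^\tau]\ge1-\E[\tau]/L\ge1/2$.

\subsection{Our Contribution.}
Our main result needs no assumption on the shape of the polyomino.

\begin{theorem}\label{thm:main}
There is an absolute integer constant $K$ such that, for every polyomino $P$ with at most $n$ pixels and every integer $k\ge1$, a uniformly random sequence of $kKn^{19}$ commands gathers $P$ with probability at least $1-n(4/5)^k$.
\end{theorem}

\begin{corollary}\label{cor:universal}
For every $n$ there is a length in $\Oh(n^{20})$ such that all but a $2^{-n}$ fraction of the command sequences of this length have the following property. In every polyomino with at most $n$ pixels, the sequence gathers all particles and afterwards leads the merged swarm through every pixel.
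\end{corollary}

The proof has three parts. Rectangles are easy and are treated separately.
\begin{itemize}
\item In Section~\ref{sec:mark}, we construct a set $C$ of \emph{marked} pixels that a short operator can single out.
\item In Section~\ref{sec:apart}, we show that two particles that do not merge quickly must, with inverse polynomial probability, visit $C$ at different times.
\item In Section~\ref{sec:random}, we assume that some pair merges very slowly. From this we construct a stationary pair of particles that is slow to merge, but almost always visits $C$ at the same times. This is a contradiction.
\end{itemize}

\section{Marking pixels with few commands}\label{sec:mark}

A command acts on all pixels alike. Differences of command sequences are more selective, because their effects cancel away from the walls.

\begin{lemma}\label{lem:mark}
Let $P$ not be a rectangle. There are a set $C$ with $\emptyset\ne C\subsetneq P$, a sequence $z$ of at most three commands, and a short operator $R$ such that
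\[
\delta_pR=\ind(p)\,\delta_p\,z(M-I)\qquad\text{for all }p\in P .
\]
\end{lemma}

\begin{proof}
Rotating or reflecting $P$ only renames the commands and leaves $M$ unchanged, so we may do so freely. A \emph{head} is the leftmost pixel of a row segment with at least two pixels. For a head $h$, let $f_h=\delta_{h\Rt}-\delta_h$. We use the short operators
\[
\Lambda=\Lt\Rt-I\qquad\text{and}\qquad\Gamma=\Lt\Rt\Rt-\Lt\Lt\Rt\Rt .
\]
We have $\delta_p\Lambda=f_p$ if $p$ is a head, and $\delta_p\Lambda=0$ otherwise. We have $\delta_p\Gamma=\delta_{p\Rt}-\delta_p$ if at least two pixels of the row segment of $p$ lie to its left, and $\delta_p\Gamma=0$ otherwise.

A head $h$ is a \emph{hook} if the cell $c$ below it is a pixel that is not a head.

\smallskip
\noindent\textbf{Case 1: No rotation or reflection of $P$ has a hook.}
Then $P$ contains no $2\times2$ square. Otherwise, extend the square to a maximal rectangle in $P$. As this rectangle is not all of $P$, one of its sides borders both a pixel and a blocked cell. After a rotation or reflection, its left column contains a pixel $h$ with a blocked left neighbor, directly above a pixel whose left neighbor is in $P$. Then $h$ is a hook.

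It follows that no head has a vertical neighbor in $P$. Such a neighbor would be blocked on the right, which gives a hook, possibly after a reflection. Hence $\delta_h(M-I)=f_h/4$ for every head $h$. Let $C$ be the set of heads, let $z$ be empty, and let $R=\Lambda/4$. As $P$ is not a single column, it has a head $h$, and $h\Rt\notin C$.

\smallskip
\noindent\textbf{Case 2: After a rotation or reflection, $P$ has a hook.}
There are three types of hooks. Below, $\square$ is a pixel, $\blacksquare$ is blocked, and $*$ is arbitrary.
\[
\text{(i)}\quad\begin{matrix}\blacksquare&h&\square\\ {*}&c&\blacksquare\end{matrix}
\qquad\qquad
\text{(ii)}\quad\begin{matrix}{*}&\blacksquare&h&\square\\ \square&\square&c&\square\end{matrix}
\qquad\qquad
\text{(iii)}\quad\begin{matrix}{*}&\blacksquare&h&\square\\ \blacksquare&\square&c&\square\end{matrix}
\]
Let $z=\Rt\Rt\Up$ if there is a hook of type (i) or (ii), and $z=\Rt\Up$ otherwise. Let
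\[
C=\{p\in P: pz\text{ is a head}\}.
\]
No particle is on a head right after the command $\Rt$. Thus $pz$ is a hook for every $p\in C$. It has type (i) or (ii) if $z=\Rt\Rt\Up$, because after $\Rt\Rt$ a particle is blocked on the right or has moved twice. It has type (iii) if $z=\Rt\Up$. The set $C$ is nonempty: depending on the type, it contains $c$, $c\Lt\Lt$, or $c\Lt$. It does not contain the rightmost pixel of the top row.

\begin{claim}
There is a short operator $B$ with $f_hB=\delta_h-\delta_c$ for every hook $h=pz$ with $p\in C$.
\end{claim}

From the pictures, we read off
\begin{align*}
f_h(\Dn-I)&=\delta_h-\delta_c &&\text{for type (i)},\\
f_h\,\Dn\Lt(\Up-I)=(\delta_c-\delta_{c\Lt})(\Up-I)&=\delta_h-\delta_c &&\text{for types (ii) and (iii)}.
\end{align*}
For $z=\Rt\Up$, we can therefore take $B=\Dn\Lt(\Up-I)$.

For $z=\Rt\Rt\Up$, we separate the two types by $F=\Dn\,\Gamma\,\Up\,\Lambda$. For type (i), we have $f_h\Dn=\delta_{h\Rt}-\delta_c$, and $\Gamma$ annihilates both terms, so $f_hF=0$. For type (ii), we have $f_h\Dn\,\Gamma=\delta_{c\Rt\Rt}-2\delta_{c\Rt}+\delta_c$. The command $\Up$ takes $c$ to $h$, and it takes $c\Rt$ and $c\Rt\Rt$ to pixels that have a left neighbor in $P$. So $f_hF=f_h$. Thus $B=F\,\Dn\Lt(\Up-I)+(I-F)(\Dn-I)$ proves the claim.

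The vectors $\delta_h(a-I)$ for $a=\Lt,\Rt,\Dn,\Up$ are $0$, $f_h$, $-f_hB$, and $f_hB\Up$, respectively. Therefore $R=\frac14\,z\Lambda\,(I-B+B\Up)$ has the required property.
\end{proof}

\section{Telling two particles apart}\label{sec:apart}

In this section, $P$ is not a rectangle and $C$ is any set with $\emptyset\ne C\subsetneq P$. The \emph{discrepancy} of two pixels is
\[
\Delta(x,y)=\sum_{t\ge0}\theta^t\,\Pr\bigl[\ind(xw_t)\ne\ind(yw_t)\bigr].
\]
It is symmetric and obeys the triangle inequality. For a uniformly random command $a$, we have $\Delta(x,y)\ge\theta\,\E\,\Delta(xa,ya)$, so $\theta^t\Delta(xw_t,yw_t)$ is a nonnegative supermartingale. This has two consequences, the second by optional stopping.
\begin{description}
\item[(D1)] For every command $a$, we have $\Delta(xa,ya)\le5\Delta(x,y)$.
\item[(D2)] If $(x,y)$ reaches a pair of discrepancy at least $v$ within $8L$ random commands with probability at least $\alpha$, then $\Delta(x,y)\ge\theta^{8L}\alpha v=\Omega(\alpha v)$.
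\end{description}

\subsection{Adjacent particles}

A \emph{corner} is a $2\times2$ block of cells with exactly three pixels. It contains two \emph{corner edges}, which share its \emph{middle pixel}.

\begin{lemma}\label{lem:corner}
Every corner edge has discrepancy $\Omega(1/n)$.
\end{lemma}

\begin{proof}
Let $H(p)=\sum_t\theta^t\Pr[pw_t\in C]$, so that $|H(x)-H(y)|\le\Delta(x,y)$. By~\eqref{eq:G}, the column vector $\theta(M-I)H$ equals $(G-I)\ind$, and each of its entries has absolute value at least $1/(2n)$. Hence, for every pixel $q$, some command $a$ satisfies $\Delta(q,qa)\ge1/(2n)$.

Now let $q$ be the middle pixel of a corner, say with edges $(q,q\Rt)$ and $(q,q\Up)$, and let $v=\Delta(q,q\Rt)$. The command $\Up$ maps $(q,q\Rt)$ to $(q\Up,q\Rt)$. By (D1) and the triangle inequality, $\Delta(q,q\Up)\le6v$. The command $\Lt$ maps $(q,q\Rt)$ to $(q\Lt,q)$, and $\Dn$ maps $(q,q\Up)$ to $(q\Dn,q)$. So $\Delta(q,qa)\le30v$ for all $a$, and $v\ge1/(60n)$. The other edge is symmetric.
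\end{proof}

No such bound holds for all edges. Two particles that sit side by side deep within a narrow vertical corridor will usually merge before they leave it. We show that this is the only obstruction for horizontal edges.

A row segment is \emph{regular} if the cells directly above it are all blocked or form a row segment, and the same holds for the cells directly below it. The \emph{width} $\wid(p)$ is the number of pixels in the row segment of $p$. The \emph{depth} $\dep(p)$ is the least number of vertical steps within $P$ that lead from $p$ to an irregular segment. It is finite because $P$ is not a rectangle. The following facts are immediate from the definitions.
\begin{itemize}
\item The depth is constant on each row segment, and a command changes it by at most one.
\item If $p$ or $pa$ has positive depth, then their row segments span the same columns.
\item If $p$ has positive depth, then $pab=pba$ for all horizontal commands $a$ and vertical commands $b$.
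\end{itemize}

\begin{lemma}\label{lem:shallow}
Every horizontal edge $e$ with $\dep(e)\le2\wid(e)$ has discrepancy $\Omega(n^{-4})$.
\end{lemma}

\begin{proof}
Call a side of a rectangle in $P$ \emph{open} if all cells adjacent to it from outside are pixels, \emph{closed} if they are all blocked, and \emph{mixed} otherwise. If $e$, viewed as a rectangle, has a mixed side, then it is a corner edge and Lemma~\ref{lem:corner} applies.

Otherwise, we grow a rectangle from $e$. We visit its four sides cyclically and push the current side outwards by one unit if it is open. As $P$ is not a rectangle, a mixed side eventually appears. Let $Z^+$ be the first rectangle with a mixed side, and let $Z$ be its predecessor. Let $Z$ have $\ell$ columns and $m$ rows.

If the top or bottom of $Z^+$ is mixed, then $Z^+$ contains a horizontal corner edge. If its left or right side is mixed, then one command maps some horizontal edge of $Z^+$ to a corner edge crossing that side. Every horizontal edge of $Z^+$ lies in $Z$ or is the image of a horizontal edge of $Z$ under one command. By (D1) and Lemma~\ref{lem:corner}, $Z$ contains a horizontal edge $e^*$ with $\Delta(e^*)=\Omega(1/n)$.

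\begin{claim}
We have $m\le4\ell+3$. Unless the top and bottom of $Z$ are both closed, also $m\ge\ell/4$.
\end{claim}

Let $k$ be the number of full cycles completed before the push that creates $Z^+$. Each side has been pushed at most $k+1$ times, so $\ell\le2k+4$ and $m\le2k+3$. A closed side never becomes open, so each open side of $Z$ has been pushed at least $k$ times. This gives the second statement, since $m\ge k+1$ if the top or bottom is open.

If the left or right side is open, then $k\le\ell$. If both are closed, then the rows of $Z$ are row segments, and those at distance less than $k$ from $e$ are regular. Then $k\le\dep(e)\le2\wid(e)=2\ell$. In both cases $m\le4\ell+3$, which proves the claim.

We now issue the four commands by independent Poisson clocks of rate one. This makes the horizontal and vertical commands independent. We need two standard estimates for the walk on $\{1,\dots,j\}$ that jumps in each direction at rate one. They hold for all $i,i'$ and all times $t\ge K_0j^2$, where $K_0$ is an absolute constant.
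\begin{enumerate}
\item[(a)] The walk from $i$ is in $i'$ at time $t$, without having tried to leave the interval, with probability $\Omega(j^{-3}\exp(-\pi^2t/j^2))$.
\item[(b)] If attempts to leave are ignored, it is in $i'$ at time $t$ with probability at least $1/(2j)$.
\end{enumerate}
Indeed, with $\phi=\pi/(j+1)$, the probability in (a) is
\[
\frac2{j+1}\sum_{s=1}^{j}\exp\bigl(-4t\sin^2(s\phi/2)\bigr)\sin(si\phi)\sin(si'\phi).
\]
Because $|\sin(si\phi)|\le s\sin(i\phi)$, the terms with $s\ge2$ have total size at most half the first term once $t\ge K_0j^2$. Estimate (b) follows in the same way from the cosine expansion.

Run the clocks for time $t=K_1\ell^2$, with $K_1$ a large absolute constant. Apply (a) to the $\ell-1$ horizontal positions of an edge in $Z$. To its $m$ vertical positions, apply (b) if the top and bottom of $Z$ are closed, and (a) otherwise. By the claim, these estimates are applicable and their exponential factors are $\Omega(1)$. Thus the two particles of $e$ remain an edge of $Z$ and end in $e^*$ with probability $\Omega((\ell m)^{-3})=\Omega(n^{-3})$.

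The number $N$ of commands issued is Poisson with mean $4t=\Oh(n^2)$, and independent of their directions. By the supermartingale property,
\[
\Omega(n^{-3})\,\Delta(e^*)\le\E\,\Delta(ew_N)\le\E[\theta^{-N}]\,\Delta(e)=\exp\bigl(4t(1/\theta-1)\bigr)\,\Delta(e)=\Oh(\Delta(e)).\qedhere
\]
\end{proof}

\subsection{Arbitrary pairs}

A command \emph{splits} a pair of particles if it moves exactly one of them.

\begin{lemma}\label{lem:split}
Suppose that a horizontal command splits $(x,y)$, and that $\dep(p)\le2\wid(p)$ for some $p\in\{x,y\}$. Then $\Delta(x,y)=\Omega(n^{-4})$.
\end{lemma}

\begin{proof}
Without loss of generality, $\Rt$ moves $y$ but not $x$. By (D1) and the triangle inequality, $\Delta(y,y\Rt)\le6\Delta(x,y)$. If $\dep(y)\le2\wid(y)$, we are done by Lemma~\ref{lem:shallow}. So assume $\dep(y)>2\wid(y)\ge4$, and hence $\dep(x)\le2\wid(x)$.

If $\wid(x)\ge2$, then $(x\Lt,x)$ is an edge. The sequence $\Rt\Lt$ maps $(x,y)$ to $(x\Lt,y)$. So $\Delta(x\Lt,x)\le26\Delta(x,y)$, and Lemma~\ref{lem:shallow} applies again.

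If $\wid(x)=1$, a sequence $w$ of at most two vertical commands takes $x$ to an irregular segment that consists of a single pixel $x'$. Then $(x'b,x'ba)$ is a corner edge for some vertical command $b$ and horizontal command $a$. The sequences $wab$ and $wba$ take $x$ to the two ends of this edge. They take $y$ to one and the same pixel, because $yw$ has positive depth. Thus $\Delta(x'b,x'ba)\le2\cdot5^4\Delta(x,y)$, and Lemma~\ref{lem:corner} applies.
\end{proof}

A split deep within two corridors is hard to notice. We therefore trace it back to the moment at which the second particle got deep into its corridor. A pixel $p$ is \emph{deep} if $\dep(p)\ge\wid(p)$. Two pixels are \emph{aligned} if their row segments have the same length and they occupy the same position in them.

\begin{lemma}\label{lem:entry}
Suppose that $x$ and $y$ are deep and not aligned, and that $\dep(p)=\wid(p)$ for some $p\in\{x,y\}$. Then $\Delta(x,y)=\Omega(n^{-4})$.
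\end{lemma}

\begin{proof}
Let $j=\min\{\wid(x),\wid(y)\}$. Consider the walk that the random commands would produce from the origin of a grid without obstacles. With probability $\Omega(1)$, this walk reaches both of the columns $j$ and $-j$ within $3j^2$ steps, and visits at most $j$ rows until then. For bounded $j$, the sequence $\Rt^j\Lt^{2j}$ shows this. For large $j$, it follows from Donsker's invariance principle. Assume that this event occurs, and consider the period until both columns are reached.

As long as a particle visits only regular segments, it moves within a rectangle and is stopped only by its sides. Its vertical displacement is then at most the vertical range of the unobstructed walk, which is at most $j-1$. Both depths are initially at least $j$, so by induction they stay positive. In particular, the row segment of each particle keeps spanning the same columns. The particle from $p$ keeps a depth of at most $2\wid(p)$.

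During the period, a particle of width $j$ is stopped at least once on the left and at least once on the right. If no horizontal command split the pair, the other particle would be stopped at the same times, and their horizontal offset would never change. Then $x$ and $y$ would be aligned. Hence some pair visited during the period satisfies the hypothesis of Lemma~\ref{lem:split}, and (D2) completes the proof.
\end{proof}

To force a split, we send one particle to an extreme pixel. This idea comes from the strategy \emph{Move-To-Extremum} of Becker et al.~\cite{becker}.

\begin{proposition}\label{prop:apart}
If $\Pr[xw_{8L}=yw_{8L}]\le3/4$, then $\Delta(x,y)=\Omega(n^{-4})$.
\end{proposition}

\begin{proof}
Write $X_t=xw_t$ and $Y_t=yw_t$. As $P$ is not a rectangle, a maximal rectangle in $P$ has a mixed side, so $P$ has a corner. Let $\tau$ be the first time at which $X_t$ is the middle pixel of a fixed corner. If $v=Y_\tau-X_\tau$ is nonzero, choose a pixel $q$ that is extreme in direction $v$, and let $\tau'$ be the first time after $\tau$ at which $X_t=q$. If $v=0$, let $\tau'=\tau$.

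We have $\E[\tau']\le8n^2=L$. By Markov's inequality, with probability at least $1/8$ we have both $\tau'\le8L$ and $X_{8L}\ne Y_{8L}$. By (D2), it suffices to show that in this event the particles visit a pair of discrepancy $\Omega(n^{-4})$ by time $\tau'$.

Since $q+v\notin P$, the offset of the particles changes between $\tau$ and $\tau'$. So some pair $(X_t,Y_t)$ with $\tau\le t<\tau'$ is split by the next command. Everything in this section also holds with rows and columns exchanged, so we may assume that this command is horizontal. If $X_t$ or $Y_t$ is not deep, Lemma~\ref{lem:split} applies.

Otherwise, let $t'$ be minimal such that both particles are deep throughout $[t',t]$. The middle pixel of a corner has depth zero, so $t'>\tau$. One particle becomes deep at time $t'$, and its depth then equals its width. An aligned pair of positive depths remains aligned after any command, and no horizontal command splits an aligned pair. Thus $X_{t'}$ and $Y_{t'}$ are not aligned, and Lemma~\ref{lem:entry} applies.
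\end{proof}

\section{Gathering with random commands}\label{sec:random}

Let $T=Kn^{19}$ for a large integer constant $K$, and let $\varepsilon=1/T$. Let $W$ be a sequence of independent uniformly random commands whose length is $t\ge0$ with probability $\varepsilon(1-\varepsilon)^t$. Writing $\cdot$ for the standard dot product, we define an inner product on $\mathbb R^P$ by
\[
\langle\mu,\nu\rangle=\E\bigl[(\mu W)\cdot(\nu W)\bigr],
\qquad\text{and we set}\qquad
s(x,y)=\langle\delta_x,\delta_y\rangle=\Pr[xW=yW].
\]
From now on, $\lVert\cdot\rVert$ is the associated norm. Every $\delta_x$ has norm one, and the inner product of two probability vectors lies in $[0,1]$.

For a uniformly random command $a$, we have $\langle\mu,\nu\rangle=\varepsilon\,\mu\cdot\nu+(1-\varepsilon)\,\E\langle\mu a,\nu a\rangle$. This gives
\begin{align}
\E\lVert\nu a\rVert^2&\le\lVert\nu\rVert^2/(1-\varepsilon)&&\text{for all }\nu\in\mathbb R^P,\label{eq:contract}\\
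\E\langle\mu a,\nu a\rangle&\le\langle\mu,\nu\rangle+\varepsilon&&\text{for all probability vectors }\mu,\nu.\label{eq:drift}
\end{align}

\subsection{Merging two particles}

\begin{proposition}\label{prop:pair}
If the absolute constant $K$ is large enough, then $s(x,y)>1/2$ for all pixels $x,y$ of every polyomino $P$ with $n$ pixels.
\end{proposition}

\begin{proof}
If $\tau$ is the time at which the particles from $x$ and $y$ merge, then $s(x,y)=\E(1-\varepsilon)^\tau$. In a rectangle, commands preserve the weak order of the two particles in each coordinate. So they have merged once the first particle has visited the top right and the bottom left pixel. This gives $\E[\tau]\le8n^2$ and $s(x,y)\ge1-8n^2\varepsilon>1/2$.

Now let $P$ not be a rectangle, and take $C$, $z$, and $R$ from Lemma~\ref{lem:mark}. Assume for a contradiction that $s_0=\min_{x,y}s(x,y)\le1/2$. Let $\gamma=1/(1024n)$, and call a pair $(x,y)$ \emph{slow} if $s(x,y)\le s_0+\gamma$.

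\smallskip
\noindent\textbf{A stationary slow pair.}
Every pixel $x$ has a partner $\varphi(x)$ with $s(x,\varphi(x))\le s_0+\gamma/2$. To see this, start with a pair attaining $s_0$ and apply random commands until the first particle reaches $x$. By~\eqref{eq:drift} and optional stopping, the expected value of $s$ is then at most $s_0+4n^2\varepsilon\le s_0+\gamma/2$.

We define a Markov chain on slow pairs. From $(x,y)$, draw a uniformly random command $a$ and go to $(xa,ya)$ if this pair is slow. Otherwise, \emph{reset} to $(xa,\varphi(xa))$. Let $(X,Y)$ follow a stationary distribution of this chain, let $a$ be the next command, and let $(X',Y')$ be the next state. The first coordinate is the walk $M$, so $X$ is uniform on $P$.

Let $\beta$ be the probability that this step is a reset. A reset lowers $s$ by at least $\gamma/2$. Stationarity and~\eqref{eq:drift} give $0=\E\,s(X',Y')-\E\,s(X,Y)\le\varepsilon-\beta\gamma/2$, and therefore
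\begin{equation}\label{eq:beta}
\beta=\Oh(n\varepsilon).
\end{equation}

Let $J$ be the matrix whose row $J_x$ is the distribution of $Y$ given $X=x$. For a matrix $A$, write $[J,A]=JA-AJ$ and $\rms{A}^2=\frac1n\sum_x\lVert\delta_xA\rVert^2$. The next claim adapts a known argument from quantum information theory, which shows that conserved observables of a channel with a faithful stationary state commute with its Kraus operators; see~\cite{lindblad}.

\begin{claim}\label{clm:commute}
Every short operator $A$ satisfies $\rms{[J,A]}=\Oh(\sqrt{n\varepsilon})$.
\end{claim}

Let $V=\E\lVert J_X\rVert^2$. As $X'=Xa$ is uniform, $\E\lVert J_{Xa}\rVert^2=V$. By~\eqref{eq:drift}, $\E\lVert J_Xa\rVert^2\le V+\varepsilon$. By stationarity, $J_{X'}$ is the distribution of $Y'$ given $X'$. Moreover, $Y'=Ya$ unless there is a reset. Hence
\[
\E\langle J_Xa,J_{Xa}\rangle=\E\langle\delta_{Ya},J_{X'}\rangle\ge\E\langle\delta_{Y'},J_{X'}\rangle-\beta=V-\beta .
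\]
Expanding the square gives $\E\lVert J_Xa-J_{Xa}\rVert^2\le\varepsilon+2\beta$. For a fixed command $b$, the rows of $[J,b]$ are $J_xb-J_{xb}$. So the claim holds for the four commands, by~\eqref{eq:beta}.

Multiplying a matrix by a command from the right increases $\rms{\cdot}$ by a factor of at most $3$, by~\eqref{eq:contract}. Multiplying from the left increases it by a factor of at most $\sqrt2$, since each pixel has at most two preimages under a command. The claim now follows from linearity and the rule $[J,AA']=[J,A]A'+A[J,A']$.

\begin{claim}\label{clm:agree}
The probability $\eta=\Pr[\ind(X)\ne\ind(Y)]$ is $\Oh(n^3\sqrt{n\varepsilon})$.
\end{claim}

Let $\nu_x$ be the restriction of $J_x$ to the pixels $y$ with $\ind(y)\ne\ind(x)$, and let $\eta_x$ be its total mass. Then $\eta=\frac1n\sum_x\eta_x$. Let $Q=z(M-I)$. By Lemma~\ref{lem:mark},
\[
\delta_x[J,R]-\ind(x)\,\delta_x[J,Q]=\sum_yJ(x,y)\bigl(\ind(y)-\ind(x)\bigr)\,\delta_yQ=\pm\,\nu_xQ .
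\]
Both $R$ and $Q$ are short operators, so Claim~\ref{clm:commute} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:small}
\frac1n\sum_x\lVert\nu_xQ\rVert=\Oh(\sqrt{n\varepsilon}).
\end{equation}

Informally, one averaged step hardly changes $\nu_xz$. The same is then true for polynomially many steps. By convexity,~\eqref{eq:contract}, and $\varepsilon\le1/L$, we have $\lVert\nu M\rVert\le\theta^{-1/2}\lVert\nu\rVert$ for all $\nu$. With~\eqref{eq:G}, this yields
\begin{equation}\label{eq:upper}
\lVert\nu_xz(G-I)\rVert\le\sum_{t\ge0}\theta^{t/2}\,\lVert\nu_xQ\rVert\le2L\,\lVert\nu_xQ\rVert .
\end{equation}

On the other hand, $G$ moves a noticeable part of any mass onto the pixel $xz$ itself. Let $(x,y)$ be a slow pair. By~\eqref{eq:G},
\[
\langle\delta_{xz},\delta_{yz}G\rangle=\sum_pG(yz,p)\,s(xz,p)\ge s_0+\frac{1-s_0}{2n}\ge s_0+\frac1{4n}.
\]
By~\eqref{eq:drift}, the nonnegative numbers $s(xw,yw)-s_0$ have average at most $\gamma+3\varepsilon\le2\gamma$ over all sequences $w$ of the same length as $z$. There are at most $64$ such sequences, so
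\[
\langle\delta_{xz},\delta_{yz}\rangle\le s_0+128\gamma=s_0+\frac1{8n}.
\]
The vector $\nu_x$ is nonnegative, and $(x,y)$ is slow for every $y$ in its support. Subtracting the last two estimates and summing with weights $\nu_x(y)$, we obtain
\begin{equation}\label{eq:lower}
\frac{\eta_x}{8n}\le\bigl\langle\delta_{xz},\,\nu_xz(G-I)\bigr\rangle\le\lVert\nu_xz(G-I)\rVert .
\end{equation}
By~\eqref{eq:upper} and~\eqref{eq:lower}, $\eta_x\le16nL\,\lVert\nu_xQ\rVert$. Together with~\eqref{eq:small}, this proves Claim~\ref{clm:agree}.

\smallskip
\noindent\textbf{The contradiction.}
Run the stationary chain from $(X,Y)$ with the commands $w_t$. It arrives at $(Xw_t,Yw_t)$ unless there is a reset, which has probability at most $t\beta$. By Claim~\ref{clm:agree} and~\eqref{eq:beta}, the discrepancy with respect to $C$ satisfies
\[
\E\,\Delta(X,Y)\le\sum_{t\ge0}\theta^t(\eta+t\beta)\le L\eta+L^2\beta=\Oh\bigl(n^5\sqrt{n\varepsilon}\bigr)=\Oh\bigl(K^{-1/2}n^{-4}\bigr).
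\]
However, every slow pair $(x,y)$ has
\[
\Pr[xw_{8L}=yw_{8L}]\le\frac{s(x,y)}{(1-\varepsilon)^{8L}}\le\frac{1/2+\gamma}{1-8L\varepsilon}\le\frac34 .
\]
So Proposition~\ref{prop:apart} gives $\E\,\Delta(X,Y)=\Omega(n^{-4})$. The implied constants do not depend on $K$, so the two bounds are incompatible for large $K$.
\end{proof}

\subsection{Merging all particles in all polyominoes}

Both main results now follow by repetition and union bounds.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Additional commands never separate merged particles, so we may assume that $P$ has exactly $n$ pixels. Suppose that two particles merge within $T$ random commands with probability $\alpha$. By Proposition~\ref{prop:pair},
\[
\frac12<\alpha+(1-\alpha)(1-\varepsilon)^T\le\alpha+(1-\alpha)\exp(-1),
\]
and hence $\alpha>1/5$. This holds for all starting positions. Therefore any two particles are still apart after $kT$ commands with probability at most $(4/5)^k$. Apply this to the $n-1$ pairs that contain a fixed pixel.
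\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:universal}]
Up to translation, a polyomino with at most $n$ pixels is determined by a traversal of a spanning tree, which has fewer than $2n$ steps. So there are at most $16^n$ of them. Draw $kT+8n^2k$ random commands. For a fixed polyomino, the first $kT$ commands fail to gather with probability at most $n(4/5)^k$. Each further block of $8n^2$ commands brings the merged swarm to a given pixel with probability at least $1/2$. The probability of a failure in any of the polyominoes is thus at most $16^n\,n\bigl((4/5)^k+2^{-k}\bigr)$. This is below $2^{-n}$ for some $k\in\Oh(n)$.
\end{proof}

\section{Conclusions}

We have shown that gathering in a polyomino with polynomially many unit steps requires no map, no sensing, and no planning. The same sequences solve the localization problem of~\cite{becker} for all workspaces of a given size at once: afterwards, the position of a sensorless robot depends only on the polyomino and not on where it started.

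Theorem~\ref{thm:main} also tolerates certain global actuation errors. Suppose that in each step the four directions are permuted arbitrarily, with the permutation chosen before the command is drawn. The executed commands are then still independent and uniform, so the bound is unchanged.

Several questions remain. Our exponent is far too large to be of practical use, and the only lower bound we know for random commands is $\Omega(n^2)$, given by a path~\cite{ruttor}. What is the true exponent? Furthermore, our universal sequences are obtained at random. Can they be constructed deterministically in polynomial time?

Finally, we do not prove a bound in three dimensions. The argument of Section~\ref{sec:random} does not use planarity, but Lemma~\ref{lem:mark} and Proposition~\ref{prop:apart} do, and both would need substitutes for polycubes.

\end{document}
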